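# A short proof of asymptotic normality for rearranged estimators in inverse regression models with convolution-type operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Birke and Bissantz (2007) showed that the smoothed increasing rearrangement of a deconvolution estimator is asymptotically normal at interior points where the regression function has positive slope. The function is assumed strictly increasing and twice continuously differentiable, and the operator ordinary smooth. We give a short, self-contained proof under explicit kernel and tail assumptions and under weaker bandwidth conditions than theirs. It combines one deterministic inequality with second moment bounds for the unconstrained estimator, and uses no uniform rate of convergence. A second inequality gives their result for the convex estimator, provided that the second derivative is also positive at the base point of the integration. An example shows that this proviso cannot be dropped.

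*Key words:* Asymptotic normality, convexity, deconvolution, increasing rearrangements, inverse problems, monotonicity

## 1 Introduction

Suppose that a function $\theta$ is observed through its convolution $g=\Psi*\theta$ with a known function $\Psi$,

$$Y_k=g(z_k)+\varepsilon_k,\qquad z_k=\frac{k}{na_n},\qquad k=-n,\dots,n. \tag{1}$$

Here $a_n\to0$, and the errors are i.i.d. with mean zero and variance $\sigma^2<\infty$. If $\theta$ is known to increase on $[0,1]$, one can enforce this shape by sorting the values of an unconstrained estimator $\hat\theta$. Birke and Bissantz (2007), henceforth BB, studied a smoothed form of this procedure. Their main result, Theorem 2, says that where $\theta'>0$ the rearranged estimator has the same normal limit as $\hat\theta$. The purpose of this note is to simplify its proof.

The proof in BB follows Dette, Neumeyer and Pilz (2006) and Birke and Dette (2005). It expands the smoothing kernel to second order and proves a new central limit theorem for the linear term. It then inverts the smoothed distribution function, after showing that its density converges uniformly. The remainders are controlled by uniform rates for $\hat\theta$ from Birke, Bissantz and Holzmann (2010), a paper based on strong approximations.

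Other approaches treat the unsmoothed rearrangement. Chernozhukov, Fernández-Val and Galichon (2010) prove its Hadamard differentiability, and their limit theory requires a functional central limit theorem on the whole interval. Closest to us are Anevski and Fougères (2019), who localize the rearrangement to a shrinking interval. They need a functional limit theorem there, and a guarantee that the estimator stays away from the relevant level elsewhere. For isotonic projections of smooth estimators see Mammen (1991) and Westling, van der Laan and Carone (2020). For rearrangements of flat functions, which behave differently, see Dette, Kroll and Volgushev (2026).

We borrow localization and the comparison of sublevel sets from the first two of these papers, and we invert as in the usual proofs of Bahadur's representation (e.g. Ghosh, 1971). The simplification comes from two observations. First, there is no need to rule out distant returns of $\hat\theta$ to the level $\hat\theta(x)$. Only their Lebesgue measure matters, and Chebyshev's inequality bounds it. Second, smoothing is an average against a centred density, so it leaves a linear approximation and its error bound unchanged. Together these reduce the theorem to the central limit theorem for $\hat\theta(x)$.

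We now fix the setting. Write $\Phi_f(\omega)=\int e^{i\omega z}f(z)\,dz$. Let $\Phi_k$ be the Fourier transform of a real kernel $\mathcal K$, and let $h\to0$ be a bandwidth. With $N=na_n$, the unconstrained estimator of BB is

$$\hat\theta(v)=\frac1{Nh^{\beta+1}}\sum_{k=-n}^nY_k\,L_h\Big(\frac{v-z_k}h\Big),\qquad L_h(z)=\frac{h^\beta}{2\pi}\int e^{-i\omega z}\frac{\Phi_k(\omega)}{\Phi_\Psi(\omega/h)}\,d\omega. \tag{2}$$

We denote the order of its standard deviation and the smoothed target by

$$s_n=(Nh^{2\beta+1})^{-1/2},\qquad \theta_h(v)=\frac1{2\pi}\int e^{-i\omega v}\Phi_k(h\omega)\Phi_\theta(\omega)\,d\omega. \tag{3}$$

Our assumptions are the following.

- **(A1)** $\Psi$ is real and integrable (or a finite signed measure), $\Phi_\Psi$ has no zeros, and $|\omega|^\beta\Phi_\Psi(\omega)\to C\ne0$ as $|\omega|\to\infty$, for some $\beta\ge0$. The function $\Phi_k$ is bounded and has compact support.
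- **(A2)** $\theta$ is twice continuously differentiable and the kernel is of order at least two, in the sense that $\theta_h-\theta=O(h^2)$, $\theta_h'-\theta'=O(h)$ and $\theta_h''-\theta''=o(1)$ uniformly on $[0,1]$.
- **(A3)** $\theta$ and $g'$ are square integrable, and $\int|z|^r|g(z)|\,dz<\infty$ for some $r>0$.
- **(A4)** $\sup_z|zL_h(z)|=O(1)$ as $h\to0$.

BB state (A1) and the differentiability of $\theta$. They leave the rest of the setting to their companion papers (Bissantz and Birke, 2009; Birke et al., 2010); for instance, the exponent $r$ enters their bandwidth conditions without being defined. We have made this part explicit by conditions of the kind customary for the model; compare Assumptions 2 and 3 of Hildebrandt, Bissantz and Dette (2014), and Assumption C and Remark 3 of Proksch, Bissantz and Dette (2015).

The bounds in (A2) hold in both standard situations. If $\Phi_k=1$ on $[-b,b]$ and $\int\omega^2|\Phi_\theta|<\infty$, then $|\theta_h^{(j)}-\theta^{(j)}|$ is at most a constant times $\int_{|\omega|>b/h}|\omega|^j|\Phi_\theta|=o(h^{2-j})$. If instead $\int\mathcal K=1$, $\int z\mathcal K=0$, $\int z^2|\mathcal K|<\infty$ and $\theta''$ is bounded, they follow from Taylor's formula. By partial integration, (A4) holds if $h^\beta\Phi_k(\omega)/\Phi_\Psi(\omega/h)$ has uniformly bounded variation, for example for a Laplace density $\Psi$ and any $\Phi_k$ of bounded variation. Remark 2 shows that (A4) is often superfluous.

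Section 2 recalls the rearrangements and states the basic inequality. Section 3 treats the increasing estimator and Section 4 the convex one. All proofs are in the appendix. The only limit theorem they use is Lindeberg's.

## 2 Increasing and convex rearrangements

Let $K_d$ be a probability density on $[-1,1]$ with mean zero. Let $V$ have density $K_d$, and let $U$ be uniform on $[0,1]$ and independent of $V$. For a continuous function $f$ on $[0,1]$ and a bandwidth $h_d\ge0$ put

$$\phi(f)(t)=\int_0^1I\{f(v)\le t\}\,dv,\qquad \phi_{h_d}(f)(t)=\mathrm E\,\phi(f)(t+h_dV)=\mathrm P\big(f(U)-h_dV\le t\big). \tag{4}$$

For $h_d>0$, the substitution $w=(f(v)-u)/h_d$ shows that this agrees with the definition in BB,

$$\phi_{h_d}(f)(t)=\frac1{h_d}\int_0^1\int_{-\infty}^tK_d\Big(\frac{f(v)-u}{h_d}\Big)\,du\,dv .$$

The smoothed increasing rearrangement of $f$ is the quantile function $\phi_{h_d}(f)^{-1}(x)=\inf\{t:\phi_{h_d}(f)(t)\ge x\}$. The choice $h_d=0$ gives the classical rearrangement. For continuously differentiable $f$, the convex rearrangement with base point $a$ is

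$$\rho_{h_d}(f)(x,a)=f(a)+\int_a^x\phi_{h_d}(f')^{-1}(u)\,du .$$

The following deterministic lemma is all that we need to know about the increasing rearrangement.

**Lemma 1** *Let $f$ and $\theta$ be continuous on $[0,1]$, let $x\in(0,1)$ and $0<\kappa\le c$, and suppose that $(\theta(v)-\theta(x))/(v-x)\ge\kappa$ for all $v\in[0,1]\setminus\{x\}$. Let $d>0$ and $\tau=4d/\kappa$ be such that $d\ge h_d$ and $J=[x-\tau,x+\tau]\subset[0,1]$. Put $D(v)=(f-\theta)(v)-(f-\theta)(x)$ and*

$$\eta=\max_{v\in J}|f(v)-f(x)-c(v-x)|,\qquad R=\frac{2\eta}c+\frac4{\kappa^2}\int_{[0,1]\setminus J}\frac{D(v)^2}{(v-x)^2}\,dv .$$

*Then*

$$\big|\phi_{h_d}(f)(f(x)+u)-x-u/c\big|\le R\qquad\text{for }|u|\le d, \tag{5}$$

*and, if $cR<d$,*

$$\big|\phi_{h_d}(f)^{-1}(x)-f(x)\big|\le cR. \tag{6}$$

## 3 Increasing estimators

We first record the properties of the unconstrained estimator. They are standard (cf. Bissantz and Birke, 2009), and we prove them only to be self-contained. Let $Z=\hat\theta-\mathrm E\hat\theta$, and let

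$$T_n(v)=\frac1{h^{\beta+1}}\int_{|y|>1/a_n}L_h\Big(\frac{v-y}h\Big)g(y)\,dy$$

be the contribution of the unobserved tails of $g$. The asymptotic bias and variance are

$$b_n=\theta_h-\theta-T_n,\qquad \gamma^2=\frac{\sigma^2}{2\pi|C|^2}\int|\omega|^{2\beta}|\Phi_k(\omega)|^2\,d\omega. \tag{7}$$

Throughout we assume, as BB do, that

$$na_n^{2r+1}=O(h\log h^{-1}). \tag{8}$$

**Lemma 2** *Assume (A1), (A3), (8) and $Nh^2\to\infty$. Then for $j=0,1$, uniformly in $v\in[0,1]$,*

$$\mathrm E\,Z^{(j)}(v)^2=O(s_n^2h^{-2j}),\qquad \mathrm E\,\hat\theta^{(j)}(v)=\theta_h^{(j)}(v)-T_n^{(j)}(v)+o(s_nh^{-j}), \tag{9}$$

$$T_n^{(j)}(v)=O\big(s_nh^{-j}(\log h^{-1})^{1/2}\big). \tag{10}$$

*If (A4) holds as well, then $T_n=o(s_n)$ uniformly on $[0,1]$. With or without (A4), for each $x\in[0,1]$,*

$$s_n^{-1}\big(\hat\theta(x)-\theta(x)-b_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\gamma^2). \tag{11}$$

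For the increasing estimator we require

$$nh^{2\beta+5}a_n=O(1),\qquad nh^{2\beta+3}a_n\to\infty,\qquad h_d=o(h). \tag{12}$$

In terms of $s_n$, these say that $h^2=O(s_n)$, $s_n=o(h)$ and $h_d=o(h)$. The first and third are conditions (4) and (9) of BB, the second follows from their (8) and (9), and our (8) is their (7). Their conditions (5) and (6) are not needed. Neither is any lower bound on $h_d$ or any smoothness of $K_d$.

**Theorem 1** *Assume (A1)–(A4), (8) and (12), and let $\theta$ be strictly increasing on $(0,1)$. If $t=\theta(x)$ for some $x\in(0,1)$ with $\theta'(x)>0$, then*

$$\sqrt{nh^{2\beta+1}a_n}\,\Big(\phi_{h_d}(\hat\theta)(t)-\theta^{-1}(t)+\frac{b_n(x)}{\theta'(x)}\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\gamma^2}{\theta'(x)^2}\Big).$$

The main theorem is the corresponding statement for the increasing estimator itself.

**Theorem 2** *Assume (A1)–(A4), (8) and (12), and let $\theta$ be strictly increasing on $(0,1)$. For every $x\in(0,1)$ with $\theta'(x)>0$ we have $\phi_{h_d}(\hat\theta)^{-1}(x)=\hat\theta(x)+o_P(s_n)$, and*

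$$\sqrt{nh^{2\beta+1}a_n}\,\Big(\phi_{h_d}(\hat\theta)^{-1}(x)-\theta(x)-b_n(x)\Big)\xrightarrow{\mathcal D}\mathcal N(0,\gamma^2).$$

**Remark 1** These are Theorems 1 and 2 of BB, with three misprints corrected. Their $\gamma^2$ omits the factor $|C|^{-2}$. The variance in their Theorem 1 omits the factor $\theta'(x)^{-2}$. Their formula for $b_n$ is the negative of the bias (7), although it is described as the bias and used as such in their Theorem 2. Their additional hypothesis on the weights of $\hat\theta$ is not needed.

**Remark 2** Assumption (A4) can be omitted from Theorems 1 and 2 in each of the following cases.

- (i) $\int|z|^{2r}g(z)^2\,dz<\infty$.
- (ii) $s_n\log n=o(h_d)$, which is condition (8) of BB, and $h_d(\log h^{-1})^{1/2}=o(h)$.

Case (ii) covers all bandwidths that are constant multiples of powers of $n$ and satisfy the conditions of BB.

## 4 Convex estimators

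The convex estimator $\hat\rho(x,a)=\rho_{h_d}(\hat\theta)(x,a)$ was introduced for direct regression by Birke and Dette (2007). It can be handled by a second deterministic inequality. This rests on the classical duality between integrated quantile and distribution functions (see Gushchin and Borzykh, 2017). The way we use it resembles the excess risk bounds for plug-in classifiers (e.g. Audibert and Tsybakov, 2007).

**Lemma 3** *Let $f$ and $m$ be continuous on $[0,1]$, let $x\in(0,1)$, and suppose that $(m(v)-m(x))/(v-x)\ge\kappa>0$ for all $v\in[0,1]\setminus\{x\}$. Then $\Delta(x)=\int_0^x\big(f-\phi_{h_d}(f)^{-1}\big)$ satisfies*

$$0\le\Delta(x)\le\int_0^1\big(|f(v)-m(v)|+h_d-\kappa|v-x|\big)_+\,dv .$$

We now replace (12) by

$$h_d\to0,\qquad h_d^2=o(s_n),\qquad \frac{\log n}{nh^{2\beta+3}a_nh_d^2}\to0. \tag{13}$$

The last condition is (18) of BB. The second follows from their (14) and (19), which give $h^{2+\delta/2}=O(s_n)$ and $h_d^2=o(h^{2+\delta/2})$ for some $\delta>0$.

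**Theorem 3** *Assume (A1)–(A3), (8) and (13), and let $\theta$ be strictly convex on $[0,1]$. For all $x,a\in(0,1)$ with $\theta''(x)>0$ and $\theta''(a)>0$,*

$$\hat\rho(x,a)=\hat\theta(x)+O_P(h_d^2)=\hat\theta(x)+o_P(s_n).$$

Combining this with (11) gives the limit law.

**Corollary 1** *Under the assumptions of Theorem 3,*

$$\sqrt{nh^{2\beta+1}a_n}\,\big(\hat\rho(x,a)-\theta(x)-b_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\gamma^2).$$

**Remark 3** Theorem 3 of BB is stated without the condition $\theta''(a)>0$, but their proof divides by $\theta''(a)$. The condition cannot be dropped. A counterexample with $\theta(v)=(v-a)^4$ on $[0,1]$ is given at the end of the appendix.

## 5 Appendix

**Proof of Lemma 1.** Fix $|y|\le2d$ and compare the sets

$$\{v\in[0,1]:f(v)-f(x)\le y\}\quad\text{and}\quad\{v\in[0,1]:c(v-x)\le y\}.$$

The first has measure $\phi(f)(f(x)+y)$. The second has measure $x+y/c$, because $|y|/c\le\tau$. Let $v$ belong to exactly one of them.

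If $v\in J$, then $|c(v-x)-y|\le\eta$. Such points have measure at most $2\eta/c$.

If $v\notin J$, then $|D(v)|>\kappa|v-x|/2$. Indeed, otherwise $(f(v)-f(x))/(v-x)\ge\kappa/2$, so that $f(v)-f(x)$ and $c(v-x)$ have the same sign and both exceed $\kappa\tau/2=2d$ in modulus. By Chebyshev's inequality such points have measure at most $4\kappa^{-2}\int_{[0,1]\setminus J}D(v)^2(v-x)^{-2}dv$.

Hence $|\phi(f)(f(x)+y)-x-y/c|\le R$. Put $y=u+h_dV$ and take expectations. Since $\mathrm EV=0$, this gives (5).

If $cR<d$, then (5) shows that $\phi_{h_d}(f)(f(x)+u)$ is at least $x$ for $u=cR$, and less than $x$ for $-d\le u<-cR$. As $\phi_{h_d}(f)$ is nondecreasing, (6) follows. □

**Proof of Lemma 2.** By (A1), $h^\beta/\Phi_\Psi(\omega/h)$ is $O((h+|\omega|)^\beta)$ and tends to $|\omega|^\beta/C$ for $\omega\ne0$. Thus $L_h$, $L_h'$ and $L_h''$ are bounded in $L^2$ and in $L^\infty$, uniformly for $h\le1$. By Plancherel's theorem, $L_h$ converges in $L^2$ to a function $L$ with $\sigma^2\|L\|_2^2=\gamma^2$.

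We use the Riemann sum bound, valid for integrable, absolutely continuous $F$,

$$\Big|\frac1N\sum_{k=-n}^nF(z_k)-\int_{-1/a_n}^{1/a_n}F(y)\,dy\Big|\le\frac{2\|F'\|_1}N .$$

For $F(y)=L_h^{(j)}((v-y)/h)^2$ we have $\|F'\|_1=O(1)$ by the Cauchy–Schwarz inequality, so

$$s_n^{-2}h^{2j}\,\mathrm EZ^{(j)}(v)^2=\sigma^2\int_{|v-hz|\le1/a_n}L_h^{(j)}(z)^2\,dz+O\Big(\frac1{Nh}\Big).$$

This is bounded, and for $j=0$ it tends to $\gamma^2$.

For $F(y)=h^{-\beta-j-1}L_h^{(j)}((v-y)/h)g(y)$, Parseval's identity gives $\int_{\mathbb R}F=\theta_h^{(j)}(v)$. Since $g,g'\in L^2$, the Cauchy–Schwarz inequality gives

$$\|F'\|_1/N=O(N^{-1}h^{-\beta-j-3/2})=O\big(s_nh^{-j}(Nh^2)^{-1/2}\big).$$

This proves (9).

The weights of the errors in $Z(x)/s_n$ are uniformly $O((Nh)^{-1/2})$. Lindeberg's theorem therefore gives $Z(x)/s_n\to\mathcal N(0,\gamma^2)$, and with (9) we obtain (11).

Finally, $\int_{|y|>1/a_n}|g|=O(a_n^r)$ by (A3). Hence

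$$T_n^{(j)}=O(h^{-\beta-j-1}a_n^r)=O\big(s_nh^{-j}(na_n^{2r+1}/h)^{1/2}\big),$$

and (8) gives (10). Under (A4), $L_h((v-y)/h)=O(ha_n)$ for $v\in[0,1]$ and $|y|>1/a_n$. The bound for $j=0$ then gains the factor $ha_n$ and becomes $o(s_n)$. □

**Proof of Theorems 1 and 2.** By (12), Lemma 2 applies. Let $c=\theta'(x)$. The difference quotient of $\theta$ at $x$ extends to a continuous positive function on $[0,1]$, so it has a minimum $\kappa\in(0,c]$. We apply Lemma 1 with $f=\hat\theta$ and $d=h_d+(s_nh)^{1/2}$. By (12),

$$s_n=o(\tau),\qquad \tau=o(h),\qquad h^2=O(s_n),$$

and in particular $J\subset[0,1]$ for large $n$.

By Lemma 2, $\hat\theta-\theta=Z+(\theta_h-\theta)+o(s_n)$ uniformly on $[0,1]$, with a deterministic remainder. Hence, by (9) and (A2), $\mathrm ED(v)^2=O(s_n^2)$ uniformly in $v$, and

$$\mathrm E\int_{[0,1]\setminus J}\frac{D(v)^2}{(v-x)^2}\,dv=O(s_n^2/\tau)=o(s_n).$$

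The same decomposition, with Taylor's formula for $\theta$, gives

$$\mathrm E\eta\le O(\tau^2)+\int_J\big(\mathrm E|Z'|+|\theta_h'-\theta'|\big)+o(s_n)=O(\tau^2+\tau s_n/h+\tau h)+o(s_n)=o(s_n).$$

Thus $R=o_P(s_n)$, and $cR<d$ with probability tending to one. Now (6) gives

$$\phi_{h_d}(\hat\theta)^{-1}(x)=\hat\theta(x)+o_P(s_n).$$

Moreover $u=\theta(x)-\hat\theta(x)$ is $O_P(s_n)=o_P(d)$, so (5) gives

$$\phi_{h_d}(\hat\theta)(\theta(x))=x-\big(\hat\theta(x)-\theta(x)\big)/c+o_P(s_n).$$

Both theorems follow from (11). □

**Proof of Remark 2.** Assumption (A4) entered only through the bound $T_n=o(s_n)$. In case (i), the Cauchy–Schwarz inequality and (8) give $T_n=O(h^{-\beta-1/2}a_n^r)=O(s_n(h\log h^{-1})^{1/2})=o(s_n)$.

In case (ii), take $d=h_d$ and note that $\log h^{-1}=O(\log n)$. By (10), the term $T_n$ adds $O(\tau s_nh^{-1}(\log h^{-1})^{1/2})=o(s_n)$ to $\eta$, and $O(s_n^2\tau^{-1}\log n)=o(s_n)$ to the expected integral. Also $u=O_P(s_n(\log n)^{1/2})=o_P(d)$. The rest of the proof is unchanged. □

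**Proof of Lemma 3.** Let $X=f(U)-h_dV$. By (4), its quantile function is $Q=\phi_{h_d}(f)^{-1}$. For every $t$,

$$\int_0^x(t-Q)\le\int_0^1(t-Q)_+=\mathrm E(t-X)_+, \tag{14}$$

with equality for $t=Q(x)$. Since $\mathrm EV=0$, we also have $\int_0^x(t-f)=\mathrm E(t-X)I\{U\le x\}$. Subtracting this from (14) gives

$$\Delta(x)\le\mathrm E\,|X-t|\,I\{(X-t)(U-x)<0\},$$

with equality for $t=Q(x)$. In particular $\Delta(x)\ge0$.

Now take $t=m(x)$. On the event in the indicator, $X$ and $m(U)$ lie on opposite sides of $t$. Therefore

$$|X-t|=|X-m(U)|-|m(U)-t|\le|f(U)-m(U)|+h_d-\kappa|U-x|,$$

which gives the upper bound. □

**Proof of Theorem 3.** With $f=\hat\theta'$ in Lemma 3 we have $\hat\rho(x,a)-\hat\theta(x)=\Delta(a)-\Delta(x)$. The hypotheses at $x$ and $a$ are the same, so it suffices to show that $\mathrm E\Delta(x)=O(h_d^2)$.

Condition (13) implies that $Nh^2\to\infty$, that $\log h^{-1}$ and $\log h_d^{-1}$ are $O(\log n)$, and that $s_n^2h^{-2}\log n=o(h_d^2)$. The difference quotient of $\theta'$ at $x$ is at least $2\kappa$ on $[0,1]$ for some $\kappa>0$. By (A2), that of $m=\theta_h'$ is at least $\kappa$ for large $n$. By (9) and (10), $\mathrm E\hat\theta'-m=o(h_d)$ uniformly. Hence, for large $n$, Lemma 3 gives

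$$\Delta(x)\le\int_0^1\big(|Z'(v)|+2h_d-\kappa|v-x|\big)_+\,dv .$$

Let $\tau=4h_d/\kappa$. The range $|v-x|\le\tau$ contributes $O(\tau(s_n/h+h_d))=O(h_d^2)$ in expectation. Outside it, $2h_d\le\kappa|v-x|/2$, and the inequality $(w-y)_+\le w^2/(4y)$ bounds the integrand by $Z'(v)^2/(2\kappa|v-x|)$. This range contributes $O(s_n^2h^{-2}\log\tau^{-1})=o(h_d^2)$ in expectation. □

**Proof of Remark 3.** Let $\theta$ be infinitely differentiable with compact support and equal to $(v-a)^4$ on $[0,1]$. Let $\Psi$ be a Laplace density, so that $\beta=2$. Let $\Phi_k$ be smooth and equal to one near zero, and let $K_d$ be symmetric. Take

$$r=2,\qquad a_n=n^{-1/4},\qquad h=N^{-1/11},\qquad h_d=h^{7/4}.$$

Then $s_n=h^3$, and (A1)–(A4), (8) and (13) hold. So do conditions (14)–(19) of BB with $\delta=2$. Since $\theta_h-\theta=O(h^3)$, Lemma 2 gives $\mathrm E(\hat\theta(v)-\theta(v))^2=O(s_n^2)$ uniformly on $[0,1]$.

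Let $f=\hat\theta'$ and $\tau^3=h_d\mathrm E|V|/2$. The event $B=\{U\le a-\tau\}\cup\{|U-a|<\tau,\ V>0\}$ has probability $a$. The case of equality in (14), applied at the point $a$, shows that $\int_0^aQ\le\mathrm E\,XI_B$, where the expectation is over $(U,V)$ only. Hence

$$\Delta(a)\ge\tau h_d\mathrm E|V|-\tfrac12\big(\hat\theta(a+\tau)-2\hat\theta(a)+\hat\theta(a-\tau)\big)=\tau^4+O_P(s_n).$$

Here $\tau^4$ is of order $h^{7/3}$, so $\tau^4/s_n\to\infty$. For $x\in(0,1)\setminus\{a\}$, the preceding proof gives $\Delta(x)=o_P(s_n)$. Thus $(\hat\rho(x,a)-\hat\theta(x))/s_n\to\infty$ in probability. □
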